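# The Price of Convexity in Structured Regression with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex penalties make high dimensional regression tractable, but they shrink the estimate. Regression by projection repairs the length of the estimate afterwards. We ask when no repair is needed. Specifically, we seek a penalty, fixed before the design is seen, that keeps the criterion globally convex and returns the least squares fit over a nonconvex model whenever that fit is unchanged by a long projected gradient step. For standard Gaussian designs, and for every closed symmetric cone satisfying two regularity conditions, we determine the sample size at which such a penalty exists. Up to factors depending only on the step length and the regularity constant, it equals a geometric quantity that combines the Gaussian width with the complexity measure of mirror descent. The lower bound covers all real-valued fixed penalties, with no assumption of symmetry, separability or smoothness. For $m\times m'$ matrices of rank $k$, with $2k\le m\le m'$, the threshold has order $km'\log(m/k)$, although order $km'$ observations suffice for estimation. We also find the thresholds for group sparsity and tree sparsity, and give an explicit penalty for low rank and group sparse models. All proofs are in the Appendix.

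**Some Key Words:** Convexity-preserving penalty; Gaussian width; Low rank regression; Regression by projection; Structured sparsity; Unbiasedness.

**Short title:** The Price of Convexity

## 1 Introduction

When parameters outnumber observations, estimation relies on structure such as sparsity or low rank. Many convex penalties exploit such structure, including the LASSO (Tibshirani, 1996), the elastic net (Zou and Hastie, 2005), the group LASSO (Yuan and Lin, 2006) and the nuclear norm (Recht *et al.*, 2010). One geometric principle describes the sample sizes they need: these are squared Gaussian widths (Chandrasekaran *et al.*, 2012; Amelunxen *et al.*, 2014). The methods also share a limitation. A convex penalty strong enough to suppress the noise also shrinks the signal (Bellec, 2018; Celentano and Montanari, 2022).

Qi *et al.* (2014) addressed this limitation by *regression by projection*. They find a direction from a convex problem with a scale invariant penalty, and then choose the length by least squares. This keeps the problem convex, but one scalar cannot remove the bias in the direction.

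Nonconvex penalties such as SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and quadratic envelopes (Larsson and Olsson, 2016; Carlsson *et al.*, 2018) can remove the bias entirely. However, their criteria are nonconvex in high dimension, so their theory must deal with local solutions (Fan *et al.*, 2014; Loh and Wainwright, 2017). Another approach uses a nonconvex penalty but keeps the whole criterion convex (Selesnick, 2017; Atamtürk and Gómez, 2019; Zhang and Yamada, 2023). Those penalties are built from the design matrix.

In this paper, we determine when one fixed penalty can give both a convex criterion and an unshrunken fit. The answer is a general geometric principle, parallel to the Gaussian width principle. To each model $\mathcal M$ we attach a number $N(\mathcal M)$, defined in (2.4), which lies between its squared Gaussian width and the ambient dimension. For standard Gaussian designs, and under the regularity conditions of Section 2, we prove two statements.

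(a) If the sample size exceeds a constant multiple of $N(\mathcal M)$, there is a scale invariant penalty for which regression by projection is a convex problem. It returns the least squares fit over $\mathcal M$ whenever that fit is stable in the sense of (2.3).

(b) If the sample size is below a smaller constant multiple of $N(\mathcal M)$, no fixed penalty gives a convex criterion that preserves the stable fits. In this range, convexity of the criterion forces the penalty itself to be nearly convex.

We then evaluate $N(\mathcal M)$ for low rank, group sparse and tree sparse models. In each case convexity costs one logarithmic factor in the sample size. This is so even for low rank matrices, whose usual sample size contains no logarithm.

Section 2 defines the problem and the quantity $N(\mathcal M)$. Section 3 states the two main theorems. Section 4 treats particular models, an explicit penalty and discriminant analysis. Section 5 discusses what remains open, and the Appendix contains the proofs.

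## 2 Exact penalties

### 2.1 Regression by projection over a model

Let $\mathbf y\in\mathbb R^n$ be the response and $\mathbf X$ the $n\times p$ design. A *Gaussian design* has independent standard normal entries. Matrix parameters are treated as vectors, so $\|\cdot\|_2$ is their Frobenius norm. The letters $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$.

A *penalty* is any function $P:\mathbb R^p\to\mathbb R$ that does not depend on $(\mathbf X,\mathbf y)$. It may depend on $n$ and on the model. The penalized criterion is

$$F(\beta)=\|\mathbf y-\mathbf X\beta\|_2^2/(2n)+P(\beta).\tag{2.1}$$

Whether $F$ is convex does not depend on $\mathbf y$. We call $P$ *scale invariant* if $P(t\beta)=t^2P(\beta)$ for all real $t$. For such a penalty, regression by projection finds a solution $\widetilde\alpha$ of

$$\max_\alpha\ \mathbf y^{\rm T}\mathbf X\alpha,\quad\text{subject to}\quad\|\mathbf X\alpha\|_2^2/n+2P(\alpha)\le1,\tag{2.2}$$

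and reports $(\mathbf y^{\rm T}\mathbf X\widetilde\alpha/\|\mathbf X\widetilde\alpha\|_2^2)\widetilde\alpha$. Qi *et al.* (2014) take $P$ to be a combination of the squared $l_1$ and $l_2$ norms.

A *model* is a closed set $\mathcal M$ that spans $\mathbb R^p$ and is closed under multiplication by real scalars. Let $\Pi(u)$ be the set of points of $\mathcal M$ nearest to $u$, and let

$$\mathcal B={\rm conv}\{\beta\in\mathcal M:\|\beta\|_2\le1\}.$$

For a symmetric convex body $T$, write $\|\cdot\|_T$ for the norm with unit ball $T$, and $\|z\|_T^*=\max_{v\in T}\langle z,v\rangle$ for its dual. We use the following condition, in which $\kappa\ge1$.

**Condition 1.**

1. *$\|\beta-\beta'\|_{\mathcal B}\le\kappa\|\beta-\beta'\|_2$ for all $\beta,\beta'\in\mathcal M$.*
2. *Some point of $\mathcal B$ is at Euclidean distance at least $1/\kappa$ from $\mathcal M$.*

The first part says that differences are not much more complex than points of the model. The second says that the model is not nearly convex. Only the first part is used for sufficiency, and only the second for necessity.

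### 2.2 Stable fits

Let $z(\beta)=\mathbf X^{\rm T}(\mathbf y-\mathbf X\beta)/n$ and fix $\gamma>0$. We call $\beta$ a *$\gamma$-stable fit* if

$$\beta\in\Pi\{\beta+z(\beta)/\gamma\},\tag{2.3}$$

that is, if it is a fixed point of projected gradient descent with step $1/\gamma$. For sparse vectors, this notion was studied by Beck and Eldar (2013).

For example, let $\mathcal M$ consist of the $k$-sparse vectors and let $\beta$ have a support $S$ of size $k$. Then (2.3) says that $\beta$ is a least squares fit on $S$ and that $\max_{j\notin S}|z_j(\beta)|\le\gamma\min_{j\in S}|\beta_j|$. Oracle properties of nonconvex penalties are usually proved on events of this form.

Write $z\in\partial P(\beta)$ if $P(\beta+v)\ge P(\beta)+\langle z,v\rangle-o(\|v\|_2)$. Thus $\beta$ is a stationary point of (2.1) when $z(\beta)\in\partial P(\beta)$. We call $P$ *$\gamma$-exact* if, for all data, every $\gamma$-stable fit is a stationary point. Equivalently,

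$$\gamma(u-\beta)\in\partial P(\beta)\quad\text{whenever}\quad\beta\in\Pi(u).$$

If $P$ is exact and $F$ is convex, every stable fit is a global minimizer of $F$.

### 2.3 The convexity dimension

For a function $q$ with $q(tv)=t^2q(v)$, write $f''\succeq q$ if $t\mapsto f(x+tv)-t^2q(v)/2$ is convex on its domain for all $x$ and $v$. Let ${\rm osc}_A f=\sup_Af-\inf_Af$. With $\xi$ standard normal in $\mathbb R^p$, define the Gaussian width by $w(T)^2=E(\|\xi\|_T^*)^2$, and put $w=w(\mathcal B)$.

The *convexity dimension* of $\mathcal M$ is

$$N=N(\mathcal M)=2\inf\left\{w(T)^2\,{\rm osc}_{\mathcal B}R\ :\ R''\succeq\|\cdot\|_T^2\right\}.\tag{2.4}$$

The infimum is over symmetric convex bodies $T$ and bounded functions $R$ on $\mathcal B$. The definition involves neither the design nor the sample size, and $N$ increases with $\mathcal M$.

Functions $R$ of this kind are the regularizers of mirror descent (Nemirovski and Yudin, 1983). Their existence is tied to martingale inequalities and to online learning (Pisier, 1975; Srebro *et al.*, 2011). Informally, $w$ measures the difficulty of linear optimization over $\mathcal B$ against independent normal losses. The number $N^{1/2}$ measures it when an adversary chooses each loss from a convex set that contains most normal vectors. The proofs do not use this interpretation.

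## 3 The sample size required for convexity

### 3.1 Sufficiency

**Theorem 3.1.** *Assume part 1 of Condition 1. There is a nonnegative scale invariant function $P_0$, depending only on $\mathcal M$ and $\kappa$ and vanishing on $\mathcal M$, such that $P=\gamma P_0$ is $\gamma$-exact for every $\gamma>0$. Suppose that the design is Gaussian, $\gamma\le1/12$ and*

$$n\ge900\kappa^2N.$$

*Then, with probability at least $1-e^{-n/128}$, the following hold for all $\mathbf y$.*

*(a) $F''\succeq\gamma\|\cdot\|_2^2$ on $\mathbb R^p$. Hence $F$ has a unique minimizer $\widehat\beta$, and the feasible set of (2.2) is a convex body.*

*(b) If $\beta$ is a $\gamma$-stable fit, then $\widehat\beta=\beta$, and $\beta$ is the unique least squares fit over $\mathcal M$. If also $\beta\ne0$, regression by projection returns $\beta$.*

*(c) For every $\beta^*\in\mathcal M$, $\ \|\widehat\beta-\beta^*\|_2\le9\kappa^2\gamma^{-1}\|z(\beta^*)\|_{\mathcal B}^*$.*

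Part (c) holds whether or not a stable fit exists. With independent normal errors of variance $\sigma^2$, and fixed $\kappa$ and $\gamma$, it gives the usual rate $\sigma w/\sqrt n$. The penalty does not involve $\sigma$.

### 3.2 Necessity

**Theorem 3.2.** *Let $\mathcal M$ be any model. Let $P$ be any penalty for which $F$ is convex with probability at least $1/2$ under the Gaussian design.*

*(a) For all $a,a'\in\mathcal B$ and $0\le\lambda\le1$,*

$$P\{(1-\lambda)a+\lambda a'\}\le(1-\lambda)P(a)+\lambda P(a')+51\,({\rm osc}_{3\mathcal B}P+26)\,(n/N)^{1/2}.\tag{3.1}$$

*(b) If $P$ is constant on $\mathcal M$, then for all $\beta\in\mathcal M$ and $z\in\partial P(\beta)$,*

$$\|z\|_{\mathcal B}^*\le400\,(n/N)^{1/4}\|\beta\|_2.\tag{3.2}$$

*(c) If part 2 of Condition 1 holds and $P$ is $\gamma$-exact, then*

$$n\ge\{\gamma/(400\kappa^2)\}^4N.$$

Part (b) applies to any observed data set. When $n$ is much smaller than $N$, a penalty that is constant on the model can return a point of the model only if the residual correlations are negligible relative to that point.

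The idea behind (3.1) is that $N$ can be bounded using the penalty itself. Suppose that $P$ rises above one of its chords. We translate the chord and record, essentially, the height of the rise as a function of the translation. Since $F$ is convex for half of all designs, this function is strongly convex for a norm whose unit ball has width of order $\sqrt n$. It is therefore a candidate in (2.4).

Together, the two theorems give the main result.

**Corollary 3.3.** *Assume Condition 1 and $0<\gamma\le1/12$. Let $n^*$ be the least $n$ for which some $\gamma$-exact penalty makes $F$ convex with probability at least $1/2$ under the Gaussian design. Then*

$$c\,\gamma^4\kappa^{-8}N(\mathcal M)\le n^*\le C\kappa^2N(\mathcal M).$$

## 4 Particular models and discriminant analysis

### 4.1 Values of the convexity dimension

Under part 1 of Condition 1, order $\kappa^2w^2$ observations make a Gaussian design well conditioned on $\mathcal M-\mathcal M$, which is all that least squares over $\mathcal M$ requires. The ratio $N/w^2$ therefore measures the price of convexity. We begin with general bounds.

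**Theorem 4.1.** *(a) For every model, $w^2\le N\le p$.*

*(b) If $\mathcal M$ is a union of coordinate subspaces, then $N\le11w^2\log(4p)$.*

*(c) Suppose that, for some $D\ge1$ and all $0<\epsilon\le1$, the set of unit vectors in $\mathcal M$ has an $\epsilon$-net of size at most $(3/\epsilon)^D$. Then $N\le CD^2$.*

We next consider three standard models.

* *Low rank.* The $m\times m'$ matrices of rank at most $k$, where $2k\le m\le m'$.
* *Group sparse.* The vectors with $m$ groups of $d$ coordinates and at most $k$ nonzero groups, where $2k\le m$. Ordinary sparsity is the case $d=1$.
* *Tree sparse* (Baraniuk *et al.*, 2010). The coordinates are the $p=2^\ell-1$ nodes of a complete binary tree, and the support lies in a rooted subtree with $k$ nodes. Here $8\le\ell\le k\le\sqrt p$.

**Theorem 4.2.** *These models satisfy Condition 1 with $\kappa=2$, $2$ and $6$, respectively. Up to absolute constants, $w^2$ and $N$ are as follows.*

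| Model | $w^2$ | $N$ |
|---|---|---|
| Low rank | $km'$ | $km'\log(m/k)$ |
| Group sparse | $k\{d+\log(m/k)\}$ | $k\{d+\log(m/k)\}\log(m/k)$ |
| Tree sparse | $k$ | $k\log p$ |

The case $k=d=1$ shows that the orders in Theorem 4.1(b) and (c) cannot be improved in general.

### 4.2 An explicit penalty

The function $P_0$ of Theorem 3.1 may be hard to evaluate. For the first two models it can be replaced by an explicit one.

Let $s_1(\beta)\ge\cdots\ge s_m(\beta)$ be the singular values or the Euclidean norms of the groups, and put $\|\beta\|_1=\sum_is_i(\beta)$. Let $L=\log(1+2m/k)$. Define $\rho$ by $\rho(0)=0$ and

$$\rho'(x)=1-x+L^{-1}\log(1+mx/k)\quad(0\le x\le2),\qquad\rho'(x)=0\quad(x>2).$$

The penalty is

$$P_1(\beta)=2\sup_{t>0}\ t^2\Big[\sum_{i=1}^m\rho\{s_i(\beta)/t\}-k\rho(2)\Big].\tag{4.1}$$

Given the $s_i(\beta)$, its evaluation is a one-dimensional maximization. If $\rho$ were the MCP function, (4.1) would be a quadratic envelope of the kind used by Larsson and Olsson (2016) and Carlsson *et al.* (2018). The logarithmic term adds curvature proportional to $\|\cdot\|_1^2$. Thus the squared norm that Qi *et al.* (2014) use as a penalty appears here in the second derivative of the penalty.

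**Theorem 4.3.** *In the low rank and group sparse models, $P_1$ is nonnegative, scale invariant and zero on $\mathcal M$. The penalty $\gamma P_1$ is $\gamma$-exact, and*

$$P_1''\succeq2\|\cdot\|_1^2/(11kL)-2\|\cdot\|_2^2.\tag{4.2}$$

*Let $\Gamma$ be any nonnegative definite operator satisfying the restricted eigenvalue condition*

$$\langle v,\Gamma v\rangle\ge3\gamma\|v\|_2^2\quad\text{whenever}\quad\|v\|_1^2\le17kL\|v\|_2^2.\tag{4.3}$$

*Then $f(\beta)=\langle\beta,\Gamma\beta\rangle/2+\gamma P_1(\beta)$ satisfies $f''\succeq\gamma\|\cdot\|_2^2$ on $\mathbb R^p$.*

For low rank regression we obtain the following statistical form of the main result. Its converse requires exactness only for the designs actually drawn.

**Corollary 4.4.** *Consider the low rank model with a Gaussian design and $0<\gamma\le1/12$.*

*(a) Let $\mathbf y=\mathbf X\beta^*+\varepsilon$, where $\beta^*\in\mathcal M$ and $\varepsilon\sim{\rm Normal}(0,\sigma^2\mathbf I)$ is independent of $\mathbf X$. Suppose that*

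$$n\ge Ckm'\log(m/k),\qquad s_k(\beta^*)\ge C\gamma^{-1}\sigma(km'/n)^{1/2}.$$

*With probability at least $1-4e^{-ckm'}$, the criterion with penalty $\gamma P_1$ is strongly convex, and its minimizer is the rank constrained least squares estimate.*

*(b) Let $P$ be any penalty. Suppose that, with probability at least $1/2$, the design is such that for every $\mathbf y$ the criterion is convex and every $\gamma$-stable fit is its unique minimizer. Then $n\ge c\gamma^4km'\log(m/k)$.*

### 4.3 Sparse discriminant analysis

Theorem 4.3 is deterministic, so it also applies to discriminant analysis with $m$ variables and $K$ classes. Let $\Sigma_w$ and $\Sigma_b=ZZ^{\rm T}$ be the within-class and between-class covariance matrices, where $Z$ is $m\times(K-1)$. Taking the rows of $\beta$ as groups, consider

$$\min_\beta\ {\rm tr}(\beta^{\rm T}\Sigma_w\beta)/2-{\rm tr}(Z^{\rm T}\beta)+\gamma P_1(\beta).\tag{4.4}$$

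Assume (4.3) for $\Gamma v=\Sigma_wv$. For a set $S$ of $k$ variables, let $\beta^S$ equal $\Sigma_{w,SS}^{-1}Z_S$ on $S$ and zero elsewhere. Suppose that $S$ satisfies $s_1(Z-\Sigma_w\beta^S)\le\gamma s_k(\beta^S)$. By Theorem 4.3, $\beta^S$ is then the unique solution of the convex problem (4.4).

Since $P_1$ vanishes on $\mathcal M$, this $S$ maximizes Fisher's criterion ${\rm tr}(\Sigma_{w,SS}^{-1}\Sigma_{b,SS})$ over all sets of size $k$. The column space of $\beta^S$ is spanned by the Fisher directions for $S$ that have positive eigenvalues. Fisher's analysis within that space therefore gives sparse, unshrunken components. They have the zero within-class and between-class correlations sought by Qi *et al.* (2014).

## 5 Discussion

We have shown that, under Gaussian designs and Condition 1, the convexity dimension determines when a fixed penalty can be both exact and convexity preserving. It plays the role for this question that the squared Gaussian width plays for estimation.

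The result has three limits. The constants are large and their dependence on $\gamma$ and $\kappa$ is not sharp, so we make no claim about performance at moderate sample sizes. The lower bound does not cover penalties built from the design, or procedures with several stages. Finally, for a general model we prove that the penalty exists, but not that it can be evaluated in polynomial time.

Two geometric questions remain. One is the value of $N$ for matrices that are both sparse and of low rank, which is the structure behind sparse PLS and CCA. The other is whether $N/w^2$ can grow faster than every power of $\log p$.

## Appendix: Proofs

### A.1 Preliminaries

The relation $f''\succeq q$ is preserved by translations, by adding affine functions, and by finite-valued suprema. Such bounds add when functions are added. We also use two standard facts.

*Local test.* Let $f$ be continuous on an interval. Suppose that at every interior point $t_0$,

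$$\limsup_{t\downarrow0}\{f(t_0+t)+f(t_0-t)-2f(t_0)\}/t^2\ge q_0.$$

Then $f(t)-q_0t^2/2$ is convex. Otherwise, for some $\epsilon>0$, the function $f(t)-(q_0-\epsilon)t^2/2$ minus an affine function would have an interior local maximum. There the quotient is at most $q_0-\epsilon$, a contradiction. It suffices to check the inequality for a function that lies below $f$ near $t_0$ and equals $f$ at $t_0$.

*Gaussian matrices* (Gordon, 1988). Let $A$ be a closed subset of the unit sphere and $\omega=E\max_{v\in A}\langle\xi,v\rangle$. Each of

$$\min_A\|\mathbf Xv\|_2\ge\sqrt{n-1}-\omega-t,\qquad\max_A\|\mathbf Xv\|_2\le\sqrt n+\omega+t$$

holds with probability at least $1-e^{-t^2/2}$. Take $t=\sqrt n/8$. If $n\ge\max(5,16\omega^2)$, then each of

$$\min_A\|\mathbf Xv\|_2^2\ge n/4,\qquad\max_A\|\mathbf Xv\|_2^2\le4n\tag{A.1}$$

holds with probability at least $1-e^{-n/128}$.

Any pair $(R,T)$ in (2.4) satisfies

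$$\|v\|_T^2\le R(v)+R(-v)-2R(0)\le2\,{\rm osc}_{\mathcal B}R\qquad(v\in\mathcal B).\tag{A.2}$$

Hence $N\ge w^2\ge1$. The next lemma extends $R$ to the whole space.

**Lemma A.1.** *There are a symmetric convex body $T$ with $w(T)^2\le N$ and a scale invariant function $H$ on $\mathbb R^p$ such that $H''\succeq\|\cdot\|_T^2$ and $6\|x\|_{\mathcal B}^2\le H(x)\le9\|x\|_{\mathcal B}^2$.*

*Proof.* Rescale a nearly optimal pair in (2.4) so that ${\rm osc}_{\mathcal B}R=1$ and $w(T)^2\le N$. Replace $R(x)$ by $\{R(x)+R(-x)\}/2-R(0)$. Then $R$ is even, and convexity gives $0\le R(x)\le\|x\|_{\mathcal B}$. Put $H(0)=0$ and, for $x\ne0$,

$$H(x)=\sup_{t\ge\|x\|_{\mathcal B}}\{t^2R(x/t)+5t\|x\|_{\mathcal B}-t^2\}.$$

This function is scale invariant. When $\|x\|_{\mathcal B}=1$, the expression in braces lies between $5t-t^2$ and $6t-t^2$. So $6\le H(x)\le9$, and only $t\in[1.2,5]$ matters. As $R$ is continuous in the interior of $\mathcal B$, the supremum is attained and $H$ is continuous.

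At $x\ne0$, fix a maximizing $t$. It exceeds $\|x\|_{\mathcal B}$, so the expression in braces lies below $H$ near $x$. Its second difference quotient in direction $v$ is at least $\|v\|_T^2$. At $x=0$ the quotient of $H$ is $2H(v)\ge12\|v\|_{\mathcal B}^2\ge\|v\|_T^2$, by (A.2). The local test completes the proof. ∎

### A.2 Proof of Theorem 3.1

Take $T$ and $H$ from Lemma A.1. Let $\theta=1/(18\kappa^2)$ and define

$$P_0(x)=\sup_{u\in\mathbb R^p,\ \beta\in\Pi(u)}\left\{\langle u-\beta,x-\beta\rangle-\|x-\beta\|_2^2+\theta H(x-\beta)\right\}.\tag{A.3}$$

Let $x\in\mathcal M$. The inequality $\|u-\beta\|_2\le\|u-x\|_2$ gives $\langle u-\beta,x-\beta\rangle\le\|x-\beta\|_2^2/2$. Condition 1 gives $\theta H(x-\beta)\le\|x-\beta\|_2^2/2$. Thus every function in the supremum is nonpositive on $\mathcal M$.

Each of these functions becomes convex when $\|x\|_2^2$ is added. Every $x$ is a convex combination of points of $\mathcal M$ of length at most $\|x\|_{\mathcal B}$. Hence $P_0(x)\le\|x\|_{\mathcal B}^2<\infty$. Taking $u=x$ shows that $P_0\ge0$, so $P_0$ vanishes on $\mathcal M$.

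The index set in (A.3) is invariant under nonzero scalings, so $P_0$ is scale invariant. For $\beta\in\Pi(u)$ we have $P_0(x)\ge\langle u-\beta,x-\beta\rangle-\|x-\beta\|_2^2$. This proves that $\gamma P_0$ is $\gamma$-exact.

(a) By (A.3), $F''\succeq q$, where

$$q(v)=\|\mathbf Xv\|_2^2/n+\gamma\theta\|v\|_T^2-2\gamma\|v\|_2^2.$$

Let $A$ be the set of unit vectors with $\theta\|v\|_T^2\le3$. Unit vectors outside $A$ satisfy $q(v)\ge\gamma$. Since $A\subset\sqrt{54}\,\kappa T$, we have $16\omega^2\le864\kappa^2N\le n$. On the first event in (A.1), therefore, $q(v)\ge1/4-2\gamma\ge\gamma$ for $v\in A$. This proves the bound on $F''$.

The constraint function $Q$ in (2.2) equals $2F$ with $\mathbf y=0$. It is scale invariant and strongly convex, so $\{Q\le1\}$ is a convex body.

(b) A stable fit is a stationary point of a strongly convex function, so it is the unique minimizer. Since $P_0=0$ on $\mathcal M$, it is also the unique least squares fit over $\mathcal M$.

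If $Q(\alpha)=1$, then $F(t\alpha)-F(0)=t^2/2-t\,\mathbf y^{\rm T}\mathbf X\alpha/n$. Minimizing over $t$ and then over $\alpha$ shows that a nonzero $\widehat\beta$ equals $(\mathbf y^{\rm T}\mathbf X\widetilde\alpha/n)\widetilde\alpha$. This is the correspondence in Theorem 3.1 of Qi *et al.* (2014). If $\widehat\beta\in\mathcal M$, then $\|\mathbf X\widetilde\alpha\|_2^2=nQ(\widetilde\alpha)=n$, so the projection step returns $\widehat\beta$.

(c) Put $v=\widehat\beta-\beta^*$. Use $F(\widehat\beta)\le F(\beta^*)$, and take $u=\beta=\beta^*$ in (A.3). This gives

$$f(v):=\|\mathbf Xv\|_2^2/(2n)+\gamma\theta H(v)-\gamma\|v\|_2^2\le\|z(\beta^*)\|_{\mathcal B}^*\|v\|_{\mathcal B}.$$

The function $f$ is scale invariant and $f''\succeq q$, so $f(v)\ge\gamma\|v\|_2^2/2$. Also $f(v)\ge6\gamma\theta\|v\|_{\mathcal B}^2-\gamma\|v\|_2^2$. Averaging with weights $2/3$ and $1/3$ gives $f(v)\ge\gamma\|v\|_{\mathcal B}^2/(9\kappa^2)$. The claim follows because $\|v\|_2\le\|v\|_{\mathcal B}$. ∎

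### A.3 Proof of Theorem 3.2

Let $\mathcal X$ be the closed set of designs for which $F$ is convex. By Markov's inequality, for each $v$ some $\mathbf X\in\mathcal X$ has $\|\mathbf Xv\|_2^2\le4n\|v\|_2^2$. Hence $G=P+2\|\cdot\|_2^2$ is convex. In particular, $P$ is continuous, and

$$P(\beta+v)\ge P(\beta)+\langle z,v\rangle-2\|v\|_2^2\qquad\text{for }z\in\partial P(\beta).\tag{A.4}$$

The convex function $G$ is Lipschitz on $2\mathcal B$ for the norm $\|\cdot\|_{\mathcal B}$, with constant ${\rm osc}_{3\mathcal B}G\le{\rm osc}_{3\mathcal B}P+18$. So $P$ is Lipschitz there with constant $\Lambda={\rm osc}_{3\mathcal B}P+26$.

**Proof of (a).** Put $h=a'-a$ and

$$\phi(\lambda,x)=P(a+\lambda h+x)-(1-\lambda)P(a)-\lambda P(a'),\qquad b=\max_{0\le\lambda\le1}\phi(\lambda,0).$$

We may assume that $b>0$, so that $h\ne0$. Convexity of $G$ and $\|h\|_2\le2$ give $b\le2$.

*Step 1: a candidate for (2.4).* Let $\eta=b/(4\Lambda)$. For $x\in\eta\mathcal B$, define

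$$R(x)=\max_{0\le\lambda\le1}\{\phi(\lambda,x)-b\lambda(1-\lambda)\}+4\|x\|_2^2.$$

On this set $|\phi(\lambda,x)-\phi(\lambda,0)|\le b/4$. Hence the expression in braces is at most $b/4$ at $\lambda=0$ and $\lambda=1$, while its maximum is at least $b/2$. Every maximizing $\lambda$ is therefore interior. Moreover, $R$ is continuous and

$${\rm osc}_{\eta\mathcal B}R\le b/2+4\eta^2\le b.$$

Fix $x$, a maximizing $\lambda$, a direction $v$, a real number $r$ and a design $\mathbf X\in\mathcal X$. For small $|t|$, bound $R(x+tv)$ from below by using $\lambda+tr$ in the maximum. The argument of $P$ then moves in the direction $rh+v$. Since $P+\|\mathbf X\cdot\|_2^2/(2n)$ is convex, the local test gives $R''\succeq q$, where

$$q(v)=\sup_{r\in\mathbb R,\ \mathbf X\in\mathcal X}\left\{2br^2+8\|v\|_2^2-\|\mathbf X(rh+v)\|_2^2/n\right\}.\tag{A.5}$$

The function $q$ is finite because $R$ is bounded. It is lower semicontinuous, and $q(tv)=t^2q(v)$. Taking $r=0$ shows that $q(v)\ge4\|v\|_2^2$.

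Thus $V=\{q\le1\}$ is a compact symmetric set inside the ball of radius $1/2$. Its convex hull $T$ is a symmetric convex body with $\|v\|_T^2\le q(v)$. Note that $V$ is not random.

*Step 2: the width of $T$.* Now draw a Gaussian design. Let $h_0=h/\|h\|_2$ and write $\mathbf X=gh_0^{\rm T}+W$, where $g=\mathbf Xh_0$ and $W=\mathbf X(\mathbf I-h_0h_0^{\rm T})$ are independent. Put $e=g/\|g\|_2$ and $\zeta=W^{\rm T}e$. Given $g$, the vector $\zeta$ is standard normal on $h_0^\perp$ and independent of $(\mathbf I-ee^{\rm T})W$.

Let $M=\max_{v\in V}\langle\zeta,v\rangle$, and let $v^*$ be a maximizer chosen as a measurable function of $\zeta$. Choose $r$ so that

$$\|g\|_2\left(r\|h\|_2+\langle h_0,v^*\rangle\right)+M=0.\tag{A.6}$$

Then $\mathbf X(rh+v^*)=(\mathbf I-ee^{\rm T})Wv^*$. Given $(g,\zeta)$, the expected squared length of this vector is at most $n\|v^*\|_2^2$. By Markov's inequality, each of the events

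$$\|\mathbf X(rh+v^*)\|_2^2\le8n\|v^*\|_2^2,\qquad\|g\|_2^2\le8n$$

has probability at least $7/8$. With probability at least $1/4$, both occur and $\mathbf X\in\mathcal X$.

In that case $q(v^*)\le1$ and (A.5) imply $2br^2\le1$. By (A.6) and $b\le2$,

$$M\le\sqrt{8n}\,\{2(2b)^{-1/2}+1/2\}\le6(n/b)^{1/2}.$$

The variable $M$ is a $1/2$-Lipschitz function of $\zeta$, so its variance is at most $1/4$. Chebyshev's inequality now gives $EM\le6(n/b)^{1/2}+1$. Passing to the root mean square adds at most $1/2$, and so does restoring the normal coordinate along $h_0$. Therefore

$$w(T)\le6(n/b)^{1/2}+2\le9(n/b)^{1/2}.$$

*Step 3.* Use $T$ and the function $x\mapsto R(\eta x)/\eta^2$ in (2.4). We obtain

$$N\le2\,(81n/b)\,(b/\eta^2)=2592\,n\Lambda^2/b^2.$$

Hence $b\le51\Lambda(n/N)^{1/2}$, which is (3.1).

**Proof of (b).** We may take $P=0$ on $\mathcal M$. If $\beta=0$, then (A.4) forces $z=0$, because $\mathcal M$ spans $\mathbb R^p$. Otherwise replace $P(x)$ by $P(tx)/t^2$ with $t=\|\beta\|_2$. This leaves $\mathcal X$ unchanged, so we may assume $\|\beta\|_2=1$.

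On $3\mathcal B$, convexity gives $G\le18$ and $G(x)\ge-G(-x)\ge-18$. Thus ${\rm osc}_{3\mathcal B}P\le54$.

Since $P$ vanishes on the line through $\beta$, (A.4) gives $\langle z,\beta\rangle=0$. Let $\mu=\|z\|_{\mathcal B}^*$, and choose $a'\in\mathcal M$ with $\|a'\|_2\le1$ and $\langle z,a'\rangle=\mu$. By (A.4),

$$P\{(1-\lambda)\beta+\lambda a'\}\ge\lambda\mu-8\lambda^2.$$

Taking $\lambda=1$ shows that $\mu\le8$. Taking $\lambda=\mu/16$ and applying (3.1) gives $\mu^2/32\le4080(n/N)^{1/2}$. This implies (3.2).

**Proof of (c).** Exactness gives $0\in\partial P(\beta)$ for all $\beta\in\mathcal M$. By (A.4), $|P(\beta)-P(\beta')|\le2\|\beta-\beta'\|_2^2$ on $\mathcal M$. So $P$ is constant on each line through the origin in $\mathcal M$, and hence on $\mathcal M$.

Let $u\in\mathcal B$ be at distance at least $1/\kappa$ from $\mathcal M$, and let $\beta\in\Pi(u)$. Then $u-\beta\perp\beta$ and $\|\beta\|_2\le1$. The vector $z=\gamma(u-\beta)$ lies in $\partial P(\beta)$, and $\|z\|_{\mathcal B}^*\ge\langle z,u\rangle\ge\gamma/\kappa^2$. Now apply (3.2). ∎

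Corollary 3.3 follows directly from Theorems 3.1 and 3.2(c).

### A.4 Proof of Theorem 4.1

(a) The lower bound follows from (A.2). For the upper bound, take $R=\|\cdot\|_2^2/2$ and let $T$ be the Euclidean ball.

(b) We perturb the variational form of the latent group norm (Obozinski *et al.*, 2011). Let $\Theta_0$ be the convex hull of the indicator vectors of the allowed supports. Let $\Theta$ consist of those $\theta\in\Theta_0$ with all $\theta_j\ge1/(2p)$. For $\theta\in\Theta$ we have $\sum_j\theta_ju_j^2\le(\|u\|_{\mathcal B}^*)^2$ for all $u$. By duality,

$$\|v\|_{\mathcal B}^2\le\sum_jv_j^2/\theta_j.\tag{A.7}$$

Each $x\in\mathcal B$ is the mean of a random vector $a$ with $\|a\|_2\le1$ that vanishes outside a random allowed support $S$. With $\theta_j={\rm pr}(j\in S)$, the Cauchy–Schwarz inequality gives $x_j^2\le\theta_jEa_j^2$. Since $\mathcal M$ spans $\mathbb R^p$, some point of $\Theta_0$ has all coordinates at least $1/p$. Averaging it with $\theta$ gives $\theta'\in\Theta$ with $\sum_jx_j^2/\theta_j'\le2$.

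Put $\epsilon=1/\log(4p)$, $\nu=1-\epsilon$ and

$$R(x)=\min_{\theta\in\Theta}\sum_jx_j^2\theta_j^{-\nu}.$$

Then $0\le R\le2$ on $\mathcal B$. The second derivative of $x^2\theta^{-\nu}$ in a direction $(v,\dot\theta)$ is

$$\theta^{-\nu}\{2v^2-4\nu vr+\nu(\nu+1)r^2\},\qquad r=x\dot\theta/\theta.$$

Its minimum over $r$ is $2\theta^{-\nu}v^2(1-\nu)/(1+\nu)$, which is at least $\epsilon v^2/(e\theta)$ when $\theta\ge1/(2p)$.

Apply this bound and (A.7) along the segment joining two points $(x,\theta)$ at which the minima are attained. It follows that $R''\succeq(\epsilon/e)\|\cdot\|_{\mathcal B}^2$. Thus $N\le4e\,w^2\log(4p)$.

(c) Take differences of neighbouring points in successive nets. This gives finite symmetric sets $U_j$, $j\ge0$, of vectors of length at most $3\cdot2^{-j}$, with $\log|U_j|\le CD(j+1)$. Every unit vector in $\mathcal M$ is a sum $\sum_ju_j$ with $u_j\in U_j$. Hence each $x\in\mathcal B$ equals $\sum_j\sum_{u\in U_j}\pi_j(u)u$ for some probability vectors $\pi_j$.

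Let $R(x)$ be the infimum, over these representations, of

$$\sum_j2^{-j/2}\sum_{u\in U_j}\pi_j(u)\log\{|U_j|\pi_j(u)\}.$$

Then $0\le R\le CD$. Let $T$ be the closed convex hull of $\bigcup_j2^{j/2}U_j$. The usual bound for Gaussian maxima gives $w(T)\le C\sum_j2^{-j/2}\{D(j+1)\}^{1/2}\le C\sqrt D$.

If $\pi$ and $\pi'$ represent $x$ and $x'$, then

$$\|x-x'\|_T^2\le\Big(\sum_j2^{-j/2}\|\pi_j-\pi_j'\|_1\Big)^2\le4\sum_j2^{-j/2}\|\pi_j-\pi_j'\|_1^2.$$

Negative entropy is strongly convex for the $l_1$ norm with modulus one. So $R''\succeq\|\cdot\|_T^2/4$, and $N\le CD^2$. ∎

### A.5 Proof of Theorem 4.3

We prove this theorem next because Theorem 4.2 uses it. Identify a grouped vector with the $m\times md$ block diagonal matrix that has one group in each row. Its singular values are the group norms, so both models can be treated together.

On $[0,2]$ the function $\rho'$ is concave, with $\rho'(0)=1$ and $\rho'(2)=0$. Hence

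$$(1-x/2)_+\le\rho'(x)\le(2-x)_+,\qquad1\le\rho(2)\le2.\tag{A.8}$$

It follows that $P_1$ is finite and is nonpositive on $\mathcal M$. Letting $t\downarrow0$ in (4.1) shows that $P_1\ge0$. Scale invariance is clear.

*Curvature.* Let $\tau(x)=L\{\min(|x|,2)+k/m\}$, and let $f_0$ be an even function with $f_0''=1/\tau$. We have $\rho''+1=1/\tau$ on $(0,2)$, and $1\ge1/\tau$ beyond $2$. Therefore

$$\rho(|x|)=f_0(x)+f_1(x)-x^2/2,$$

where $f_1$ is even and convex. Recall that the sum of an even convex function over the singular values is convex in the matrix.

Restrict the supremum in (4.1) to $t\ge t_0>0$. It suffices to prove (4.2) for each restricted function, since $P_1$ is their supremum. A restricted function is finite and becomes convex when $\|\beta\|_2^2$ is added, so it is continuous.

Fix $\beta$ and a maximizing $t$, and put $x_i=s_i(\beta)/t$. The derivative in $t$ is nonpositive there, which gives

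$$\sum_i\psi(x_i)\le2k\rho(2)\le4k,\qquad\psi(x)=2\rho(x)-x\rho'(x).$$

For $0<x<2$ and $r=mx/k$, we have $\psi'(x)=1+L^{-1}\{\log(1+r)-r/(1+r)\}\ge1$. Also $\psi$ is constant beyond $2$. Thus $\psi(x)\ge\min(x,2)$, and

$$\sum_{i=1}^m\tau(x_i)\le5kL.\tag{A.9}$$

Fix a direction $v$. The rows of $\beta$ and $v$ span at most $2m$ dimensions. After a rotation, and after deleting or adding zero columns, both matrices are $m\times2m$. Put

$$A=\frac1t\begin{pmatrix}0&\beta\\\beta^{\rm T}&0\end{pmatrix},\qquad\Delta=\begin{pmatrix}0&v\\v^{\rm T}&0\end{pmatrix}.$$

The eigenvalues $a_i$ of $A$ are the numbers $\pm x_i$ and $m$ zeros. With $\tau_i=\tau(a_i)$, (A.9) gives $\sum_i\tau_i\le11kL$.

In an eigenbasis of $A$, the second derivative formula for spectral functions (Lewis and Sendov, 2001) reads

$$\frac{d^2}{dr^2}{\rm tr}\,f_0(A+r\Delta)\Big|_{r=0}=\sum_{i,j}\frac{f_0'(a_i)-f_0'(a_j)}{a_i-a_j}\Delta_{ij}^2,$$

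where the quotient means $f_0''(a_i)$ if $a_i=a_j$. Each quotient is an average of $1/\tau$ between $a_i$ and $a_j$, so it is at least $1/(\tau_i+\tau_j)$.

Choose an orthogonal matrix $U$ with $\sum_{i,j}U_{ij}\Delta_{ij}=2\|v\|_1$. By the Cauchy–Schwarz inequality,

$$4\|v\|_1^2\le\sum_{i,j}\frac{\Delta_{ij}^2}{\tau_i+\tau_j}\ \sum_{i,j}U_{ij}^2(\tau_i+\tau_j)\le22kL\sum_{i,j}\frac{\Delta_{ij}^2}{\tau_i+\tau_j}.$$

Up to a constant, ${\rm tr}\,f_0(A)=2\sum_if_0(x_i)$. So the second derivative of $2t^2\sum_if_0\{s_i(\beta)/t\}$ in direction $v$ is at least $2\|v\|_1^2/(11kL)$. Adding the convex term from $f_1$ and the quadratic term, and applying the local test, proves (4.2).

The last assertion of the theorem follows from (4.3) when $\|v\|_1^2\le17kL\|v\|_2^2$, and from (4.2) alone otherwise.

*Exactness.* Let $\beta\in\Pi(u)$, so that $\beta$ retains the $k$ largest singular values or groups of $u$. If $s_k(\beta)=0$, then $u=\beta$, and $P_1\ge0$ suffices.

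Otherwise use $t=s_k(\beta)/2$ in (4.1). By (A.8) and the inequality $\sum_i\{s_i(x)-s_i(\beta)\}^2\le\|x-\beta\|_2^2$,

$$\begin{aligned}P_1(x)&\ge2t\sum_{i>k}s_i(x)-\tfrac12\sum_{i>k}s_i(x)^2-\sum_{i\le k}\{2t-s_i(x)\}_+^2\\&\ge2t\sum_{i>k}s_i(x)-\|x-\beta\|_2^2.\end{aligned}$$

Von Neumann's trace inequality gives

$$\begin{aligned}\langle u,x\rangle&\le\sum_{i\le k}s_i(\beta)s_i(x)+2t\sum_{i>k}s_i(x)\\&\le\langle\beta,x\rangle+\tfrac12\|x-\beta\|_2^2+2t\sum_{i>k}s_i(x).\end{aligned}$$

Since $u-\beta\perp\beta$, we obtain $P_1(x)\ge\langle u-\beta,x-\beta\rangle-\tfrac32\|x-\beta\|_2^2$. Hence $u-\beta\in\partial P_1(\beta)$. ∎

### A.6 Proof of Theorem 4.2

*Low rank and group sparse models.* A difference of two points of $\mathcal M$ is a sum of two orthogonal points of $\mathcal M$. This gives part 1 of Condition 1. A point with $2k$ nonzero values $s_i$, all equal to $1/(2\sqrt k)$, lies in $\mathcal B$ at distance $1/2$ from $\mathcal M$. This gives part 2. The orders of $w^2=E\sum_{i\le k}s_i(\xi)^2$ are standard.

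For the upper bound on $N$, take $R=P_1/2+\|\cdot\|_2^2$. It is convex and lies in $[0,1]$ on $\mathcal B$. Splitting the $s_i(v)$ into consecutive blocks of size $k$ gives $\|v\|_{\mathcal B}\le\|v\|_2+\|v\|_1/\sqrt k$. By (4.2) and the Cauchy–Schwarz inequality, $R''\succeq\|\cdot\|_{\mathcal B}^2/(1+11L)$. So $N\le2(1+11L)w^2$, and $L\asymp\log(m/k)$.

For the lower bound, let $\mathcal G$ be the group of left and right orthogonal transformations in the low rank model. In the group sparse model, let it be generated by permutations of the groups and orthogonal transformations within them. Let $g$ be uniform on $\mathcal G$ and independent of $\xi$.

Put $\omega(v)=E\max_{g'\in\mathcal G}\langle\xi,g'v\rangle$, and let $g^*$ be a measurable maximizer. Then $g\xi$ is standard normal and $gg^*$ is uniform. Therefore, for any symmetric convex body $T$,

$$\omega(v)^2=\left(E\langle g\xi,gg^*v\rangle\right)^2\le w(T)^2\,E\|gv\|_T^2.$$

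If $(R,T)$ is any pair in (2.4), the invariant function $\bar R(x)=ER(gx)$ thus satisfies $\bar R''\succeq\omega^2/w(T)^2$ on $\mathcal B/2$.

Let $J=\lfloor\log_2(m/k)\rfloor\ge1$. For $0\le j\le J$, let $x_j$ have $2^jk$ nonzero values $s_i$, all equal to $2^{-j-1}/\sqrt k$. For $j\ge1$, the point $x_j$ is the midpoint of two points $x_j\pm v_j$ in the orbit of $x_{j-1}$, and $v_j$ is in the orbit of $x_j$. All these points lie in $\mathcal B/2$. Hence

$$2\{\bar R(x_{j-1})-\bar R(x_j)\}\ge\omega(x_j)^2/w(T)^2.$$

Summing over $j$ gives $N\ge\sum_{j=1}^J\omega(x_j)^2$.

Now $\omega(x_j)$ is $\sqrt k/2$ times the expected average of the $2^jk$ largest $s_i(\xi)$. In the low rank model this expected average is at least

$$E\|\xi\|_1/m\ge(E\|\xi\|_2)^2/\{mEs_1(\xi)\}\ge c\sqrt{m'}.$$

Thus $N\ge ckm'J$.

In the group sparse model, split the groups into $2^jk$ batches of size at least $2^{J-j}$. The largest group norm in a batch has mean at least $c(d+J-j)^{1/2}$. Thus $N\ge ck\sum_{j=1}^J(d+J-j)$, which has order $kJ(d+J)$.

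*Tree sparse model.* There are at most $4^k$ rooted subtrees with $k$ nodes, so $w^2\asymp k$. Theorem 4.1(b) then gives $N\le Ck\log p$.

Put $j=\lfloor k/\ell\rfloor\ge1$. The model contains every $j$-sparse vector. Monotonicity of $N$ and the group sparse case with $d=1$ give $N\ge cj\log^2(p/j)$, which has order $k\log p$.

Part 1 of Condition 1 again follows by splitting a difference into two orthogonal pieces. For part 2, choose $16j$ disjoint downward paths, each having $\lceil\ell/4\rceil$ nodes and ending at a leaf. This is possible because $2^{3\ell/4-1}\ge16\cdot2^{\ell/2}/\ell$ for $\ell\ge8$.

The vector equal to $1/(16\sqrt j)$ on these leaves, and zero elsewhere, lies in $\mathcal B$. A rooted subtree with $k$ nodes contains at most $4k/\ell\le8j$ of the leaves. So the squared distance from this vector to $\mathcal M$ is at least $1/32$. ∎

### A.7 Proof of Corollary 4.4

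For $\beta$ of rank $k$, let $\mathcal S_\beta=\{z:\beta^{\rm T}z=0,\ z\beta^{\rm T}=0\}$ be the normal space of $\mathcal M$ at $\beta$. The fit $\beta$ is $\gamma$-stable exactly when $z(\beta)\in\mathcal S_\beta$ and $s_1\{z(\beta)\}\le\gamma s_k(\beta)$.

(a) The unit vectors in the cone of (4.3) lie in $(1+\sqrt{17L})\mathcal B$, and this cone contains $\mathcal M-\mathcal M$. For large $C$, both bounds in (A.1) apply to these vectors. The first gives (4.3) for $\Gamma=\mathbf X^{\rm T}\mathbf X/n$, and hence strong convexity.

Given $\varepsilon$, the vector $\mathbf X^{\rm T}\varepsilon$ is distributed as $\|\varepsilon\|_2\xi$. By Gaussian concentration,

$$\|z(\beta^*)\|_{\mathcal B}^*\le\delta:=4\sigma w/\sqrt n,$$

except with probability $e^{-n/2}+e^{-w^2/2}$. All these events hold together with probability at least $1-4e^{-ckm'}$.

On them a least squares fit $\widetilde\beta$ over $\mathcal M$ exists. Put $v=\widetilde\beta-\beta^*$. Then

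$$\|v\|_2^2/8\le\|\mathbf Xv\|_2^2/(2n)\le\delta\|v\|_{\mathcal B}\le2\delta\|v\|_2,$$

so $\|v\|_2\le16\delta$. It follows that

$$s_1\{z(\widetilde\beta)\}\le\|z(\widetilde\beta)\|_{\mathcal B}^*\le\delta+4\|v\|_2\le65\delta.$$

If $s_k(\beta^*)\ge81\delta/\gamma$, then $s_k(\widetilde\beta)\ge65\delta/\gamma$. The first order conditions give $z(\widetilde\beta)\in\mathcal S_{\widetilde\beta}$. So $\widetilde\beta$ is stable, and Theorem 4.3 shows that it is the minimizer.

(b) Take a design with the stated property. For $\beta\in\mathcal M$ and $\mathbf y=\mathbf X\beta$, the fit $\beta$ is stable, so $0\in\partial P(\beta)$. As in the proof of Theorem 3.2(c), $P$ is constant on $\mathcal M$. Uniqueness implies that this design is injective on $\mathcal M$. Since $\mathcal M-\mathcal M$ contains a subspace of dimension $2km'$, we have $n\ge2km'$.

Fix $\beta$ with $k$ nonzero singular values, all equal to $1/\sqrt k$, and draw a Gaussian design. The space $\mathcal S_\beta^\perp$ has dimension $k(m+m'-k)<n$. Choose a unit vector $e$ orthogonal to $\mathbf X\mathcal S_\beta^\perp$, depending only on the restriction of $\mathbf X$ to $\mathcal S_\beta^\perp$.

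Then $z_0=\mathbf X^{\rm T}e$ is standard normal on $\mathcal S_\beta$, which is a space of $(m-k)\times(m'-k)$ matrices. With probability at least $3/4$,

$$\|z_0\|_2^2\ge c(m-k)(m'-k),\qquad s_1(z_0)^2\le C(m'-k).$$

Since $k\le m-k$, we have $(\|z_0\|_{\mathcal B}^*)^2\ge k\|z_0\|_2^2/(m-k)$. On the event above, therefore, $\|z_0\|_{\mathcal B}^*\ge c\sqrt k\,s_1(z_0)$.

Some design satisfies both this inequality and the stated property. For that design put

$$\mathbf y=\mathbf X\beta+\frac{n\gamma}{\sqrt k\,s_1(z_0)}\,e.$$

Then $\beta$ is $\gamma$-stable, so it minimizes $F$ and $z(\beta)\in\partial P(\beta)$. Also $\|z(\beta)\|_{\mathcal B}^*\ge c\gamma$. Theorem 3.2(b) gives $n\ge c\gamma^4N$, and Theorem 4.2 completes the proof. ∎

## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014) Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, **3**, 224–294.

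Atamtürk, A. and Gómez, A. (2019) Rank-one convexification for sparse regression. arXiv:1901.10334.

Baraniuk, R. G., Cevher, V., Duarte, M. F. and Hegde, C. (2010) Model-based compressive sensing. *IEEE Transactions on Information Theory*, **56**, 1982–2001.

Beck, A. and Eldar, Y. C. (2013) Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM Journal on Optimization*, **23**, 1480–1509.

Bellec, P. C. (2018) The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Carlsson, M., Gerosa, D. and Olsson, C. (2018) An unbiased approach to compressed sensing. arXiv:1806.05283.

Celentano, M. and Montanari, A. (2022) Fundamental barriers to high-dimensional regression with convex penalties. *The Annals of Statistics*, **50**, 170–196.

Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012) The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, **12**, 805–849.

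Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, **96**, 1348–1360.

Fan, J., Xue, L. and Zou, H. (2014) Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, **42**, 819–849.

Gordon, Y. (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Mathematics*, **1317**, 84–106.

Larsson, V. and Olsson, C. (2016) Convex low rank approximation. *International Journal of Computer Vision*, **120**, 194–214.

Lewis, A. S. and Sendov, H. S. (2001) Twice differentiable spectral functions. *SIAM Journal on Matrix Analysis and Applications*, **23**, 368–386.

Loh, P.-L. and Wainwright, M. J. (2017) Support recovery without incoherence: a case for nonconvex regularization. *The Annals of Statistics*, **45**, 2455–2482.

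Nemirovski, A. S. and Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Obozinski, G., Jacob, L. and Vert, J.-P. (2011) Group lasso with overlaps: the latent group lasso approach. arXiv:1110.0413.

Pisier, G. (1975) Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, **20**, 326–350.

Qi, X., Luo, R., Carroll, R. J. and Zhao, H. (2014) Sparse regression by projection and sparse discriminant analysis. *Journal of Computational and Graphical Statistics*, DOI 10.1080/10618600.2014.907094.

Recht, B., Fazel, M. and Parrilo, P. A. (2010) Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, **52**, 471–501.

Selesnick, I. (2017) Sparse regularization via convex analysis. *IEEE Transactions on Signal Processing*, **65**, 4481–4494.

Srebro, N., Sridharan, K. and Tewari, A. (2011) On the universality of online mirror descent. *Advances in Neural Information Processing Systems*, **24**.

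Tibshirani, R. (1996) Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society, Series B*, **58**, 267–288.

Yuan, M. and Lin, Y. (2006) Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society, Series B*, **68**, 49–67.

Zhang, C.-H. (2010) Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics*, **38**, 894–942.

Zhang, Y. and Yamada, I. (2023) A unified framework for solving a general class of nonconvexly regularized convex models. arXiv:2306.14663.

Zou, H. and Hastie, T. (2005) Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society, Series B*, **67**, 301–320.
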